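\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sparse Expansions, Convex Functions]{Sparse Expansions of Convex Functions on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 41A46, 52A41; Secondary 41A25, 42C15}
\keywords{metric entropy, convex functions, $n$-term approximation, orthonormal bases, wave packets}

\begin{abstract}
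Let $\Omega$ be a convex polytope in $\R^d$, $d\ge5$, and let $\cC_r(\Omega)$, $2<r\le\infty$, consist of the convex functions in the unit ball of $L^r(\Omega)$. By the entropy bound of Gao and Wellner, $n$ bits describe such a function with $L^2$ error $O(n^{-2/d})$. We prove that no orthonormal basis attains this rate with $n$ terms. The best rate that one basis can attain for all $n$ is exactly $n^{-\gamma_d}$, where
\[
\gamma_d=\frac{3d+1+\sqrt{21d^2+6d+1}}{4d^2}<\frac2d .
\]
The lower bound holds along a subsequence of $n$, on every convex body, and also for Riesz bases. The gap disappears if the basis may depend on $n$. For bounded convex functions it also disappears if the polytope is replaced by a ball.
\end{abstract}

\maketitle

\section{Introduction}

For $c\in\ell^2$, let $\sigma_n(c)$ be the distance from $c$ to the set of sequences with at most $n$ non-zero entries. Given an orthonormal basis $\Phi=(\phi_i)$ of a real Hilbert space and a subset $K$ of that space, put
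\[
\sigma_n(f,\Phi)=\sigma_n\big((\ip f{\phi_i})_i\big),\qquad
\sigma_n(K,\Phi)=\sup_{f\in K}\sigma_n(f,\Phi).
\]
This is the error of best $n$-term approximation. We use the same notation when $\Phi$ is a frame, that is, when $\sum_i\ip f{\phi_i}^2$ is comparable to $\|f\|^2$.

The usual benchmark for $\sigma_n$ is metric entropy. If the logarithm of the $\eps$-covering number of $K$ has order $\eps^{-1/\alpha}$, then $n$ bits give accuracy $n^{-\alpha}$, and one looks for a basis in which $n$ terms do as well. Wavelets are such a basis for Sobolev and Besov balls, and this underlies their use in compression and statistical estimation; see \cite{DeV,Do93}.

This paper asks whether convex functions have such a basis. Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with interior points. Write $\cC_r(\Omega)$ for the convex functions with $\|f\|_{L^r(\Omega)}\le1$, and $\cL(\Omega)$ for the $1$-Lipschitz members of $\cC_\infty(\Omega)$. All errors are measured in $L^2(\Omega)$.

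We first recall what is known. Bronshtein \cite{Br} found the order $\eps^{-d/2}$ for the entropy of $\cL(\Omega)$ in the uniform norm. On a cube, the same order was obtained in $L^2$ for $\cC_\infty$ by Guntuboyina and Sen \cite{GS}, and for $\cC_r$, $r>2$, by Guntuboyina \cite{Gu}. Gao and Wellner \cite{GW} extended this to all polytopes. They also showed that the domain matters: on a ball with $d\ge3$, the entropy of $\cC_\infty$ has order $\eps^{-(d-1)}$. The benchmark is therefore $n^{-2/d}$ on a polytope and, for $r=\infty$, $n^{-1/(d-1)}$ on a ball.

Konovalov and Maiorov \cite{KM} determined several widths of $\cL(\Omega)$ in $L^1$. Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel \cite{BC} proved that, on a cube with $d\ge2$, bounded convex functions can be recovered from $n$ fixed point values with $L^2$ error $n^{-2/d}$ up to logarithms, while linear recovery gives only $n^{-3/(2d)}$.

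Less is known about bases. A function in $\cL(\Omega)$ has a bounded gradient of bounded variation. On a cube, standard wavelet estimates \cite{DeV} then give $n^{-2/d}$ for $d\le3$, the same rate up to a logarithm for $d=4$, and $n^{-3/(2d-2)}$ for $d\ge5$. Lower bounds for all bases at once usually come from placing a large Euclidean cube in the class, as in Kashin \cite{Ka85} and Donoho \cite{Do01}. Here that method gives $n^{-2/d}$. It cannot give more, because a cube also bounds the entropy from below. For indicators of planar convex sets, Kashin \cite{Ka02} proved a lower bound $1/n$, which again is the entropy rate. For images with smooth edges, curvelets \cite{CD} and $\alpha$-curvelets \cite{GK} improve on wavelets, and Sch\"afer \cite{Sc} studied the limits of those particular systems. As far as we know, the best exponent for convex functions in dimension $d\ge5$ was known only to lie in $[\frac3{2d-2},\frac2d]$.

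Our main result determines this exponent, and it is neither endpoint. For $d\ge5$ let
\[
\gamma=\gamma_d=\frac{3d+1+\sqrt{21d^2+6d+1}}{4d^2}.
\]

\begin{theorem}\label{thm1}
Let $\Omega$ be a convex body in $\R^d$, $d\ge5$.

(i) For every orthonormal basis $\Phi$ of $L^2(\Omega)$, and more generally for every frame,
\[
\limsup_{n\to\infty}\,n^{\gamma}\sigma_n(\cL(\Omega),\Phi)>0 .
\]

(ii) If $\Omega$ is a polytope and $2<r\le\infty$, then there are an orthonormal basis $\Phi$ of $L^2(\Omega)$ and a constant $C=C(\Omega,r)$ such that
\[
\sigma_n(\cC_r(\Omega),\Phi)\le Cn^{-\gamma}\qquad\text{for all }n\ge1.
\]
\end{theorem}

Since $\cL(\Omega)$ lies in a multiple of $\cC_r(\Omega)$, both parts apply to both classes. Part (i) covers $n$-term approximation from a Riesz basis, by taking $\Phi$ to be the dual basis. Thus, for $p=2$ and $d\ge5$, the entropy bound of \cite[Theorem 1.1(ii)]{GW} cannot be strengthened to a bound with the same exponent for the coefficients in a basis. For instance, $\gamma_5=0.3957\ldots$, against $0.375$ for wavelets and $0.4$ for entropy. As $d\to\infty$, $d\gamma_d\to(3+\sqrt{21})/4=1.895\ldots$, against $3/2$ and $2$.

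\begin{example}
The following count is only heuristic, but it explains the value of $\gamma$. Let
\[
q_s(x)=(s^2-|x|^2)_+ ,\qquad 0<s\le 1.
\]
This function has a crease along a sphere of radius $s$, and $q_s+|x|^2$ is convex. Suppose that the basis elements of frequency $\lambda$ live on plates of thickness $1/\lambda$ and width $m/\lambda$, where $1\le m\le\sqrt\lambda$.

At frequency $\lambda$, the function $q_1$ has norm $\lambda^{-3/2}$ and uses $(\lambda/m)^{d-1}$ plates. This favors large $m$. A sum of $s^{-d}$ separated translates of $q_s$ has norm $s^{1/2}\lambda^{-3/2}$ there. Each small sphere uses all $m^{d-1}$ orientations, so all $\lambda^d$ plates are used when $m^{d-1}=(\lambda s)^d$. This favors small $m$. If $m^{d-1}=\lambda^\beta$, the two exponents are $3/(2(d-1-\beta))$ and $(4-\beta/d)/(2d)$. When they are equal, their common value is $\gamma$.
\end{example}

The two functions in the example compete at the same frequency, but for different values of $n$. The next theorem shows that the whole obstruction is of this kind.

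\begin{theorem}\label{thm2}
Let $\Omega$ be a convex polytope in $\R^d$, $d\ge2$, and let $2<r\le\infty$. There is a constant $C=C(\Omega,r)$ such that for each $n\ge1$ some orthonormal basis $\Phi_n$ of $L^2(\Omega)$ satisfies
\[
\sigma_n(\cC_r(\Omega),\Phi_n)\le Cn^{-2/d}.
\]
\end{theorem}

Like the entropy itself, the existence of a gap depends on the domain.

\begin{theorem}\label{thm3}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge5$, and let $2<r\le\infty$. There are an orthonormal basis $\Phi$ of $L^2(\Omega)$ and a constant $C=C(d,r)$ such that
\[
\sigma_n(\cC_r(\Omega),\Phi)\le Cn^{-(1-2/r)/(d-1)}\qquad\text{for all }n\ge1.
\]
\end{theorem}

This is the rate that corresponds to the entropy bound for the ball in \cite{GW}, which is shown there to be sharp when $r=\infty$.

\begin{remark}\label{rem}
Let $d\ge5$ and let $\Phi$ be an orthonormal basis of $L^2(\Omega)$. Theorem~\ref{thm1}(i) has two further consequences, proved at the end of the paper. First, there is a single $f\in\cL(\Omega)$ for which $\sigma_n(f,\Phi)$ is not $O(n^{-\alpha})$ for any $\alpha>\gamma$. Second,
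\begin{equation}\label{oracle}
\limsup_{\eta\to0}\ \eta^{-4\gamma/(2\gamma+1)}\sup_{f\in\cL(\Omega)}\sum_i\min\{\ip f{\phi_i}^2,\eta^2\}>0 .
\end{equation}
The sum is the risk, in white noise of level $\eta$, of the oracle that knows which coefficients to keep \cite{DJ}. The exponent $4\gamma/(2\gamma+1)$ is smaller than the minimax exponent $8/(d+4)$ given by the entropy \cite{YB}.
\end{remark}

\section{Proofs}

Throughout, $d\ge2$, and $d\ge5$ whenever $\gamma$ appears. We write $B$ for the closed unit ball, $|A|$ for volume, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. In \S\S\ref{s:part}--\ref{s:sum} the constants in $\lesssim$ depend only on $d$ and on the order of any derivative or decay involved. Later they may also depend on $\Omega$, $r$ and the frame bounds. A family of functions is \emph{uniformly smooth} if its derivatives of each order $k\ge0$ are bounded in terms of $d$ and $k$.

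The number $\gamma$ is the positive root of $4d^2t^2-2(3d+1)t-3$. This polynomial is negative at $3/(2d)$ and equals $1-4/d>0$ at $2/d$. Hence $3/(2d)<\gamma<2/d<1/2$, and
\begin{equation}\label{beta}
\beta:=d-1-\frac3{2\gamma}=d(4-2d\gamma)\quad\text{satisfies}\quad0<\beta<d-4 .
\end{equation}
Also $\beta/(d-1)<1/4$, because $\gamma<2/d$.

The lower bound, in \S\S\ref{s:rand}--\ref{s:low}, can be read independently of the upper bounds.

\subsection{Partitions of Unity}\label{s:part}
We begin with a covering lemma that will be applied once to a convex function and once to the domain. It is the standard construction for slowly varying norms \cite[\S1.4]{Ho}; we give the proof to fix the constants.

\begin{lemma}\label{cover}
Let $X\subset\R^d$ be open. For $x\in X$ let $M(x)$ be an origin-symmetric convex body, and assume that
\begin{equation}\label{slow}
x'\in x+\tfrac12M(x)\quad\Longrightarrow\quad x'\in X\ \text{ and }\ \tfrac14M(x)\subset M(x').
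\end{equation}
Then
\begin{equation}\label{comp}
\tfrac14M(x)\subset M(x')\subset4M(x)\qquad\text{for }x'\in x+\tfrac18M(x).
\end{equation}
Moreover, there are $c_0=c_0(d)>0$, points $x_i\in X$, positive definite matrices $A_i$, and smooth functions $\chi_i\ge0$ with the following properties.

(a) $A_iB\subset\frac1{32}M(x_i)\subset\sqrt d\,A_iB$, and the sets $x_i+c_0M(x_i)$ are disjoint.

(b) Each set $x+\frac18M(x)$ meets $\lesssim1$ of the sets $x_i+\frac18M(x_i)$.

(c) $\sum_i\chi_i^2=1$ on $X$. The functions $\chi_i(x_i+A_i\,\cdot)$ are supported in $B$ and uniformly smooth. If the supports of $\chi_i$ and $\chi_j$ meet, then $\|A_j^{-1}A_i\|\lesssim1$.
\end{lemma}

\begin{proof}
If $x'\in x+\frac18M(x)$, then \eqref{slow} gives $x\in x'+\frac12M(x')$, and a second use of \eqref{slow} gives \eqref{comp}.

Let $c_0=1/(1088\sqrt d)$. Take a maximal disjoint family of sets $x_i+c_0M(x_i)$, and choose $A_i$ by John's theorem. This gives (a). In the situation of (b), \eqref{comp} gives $\frac1{16}M(x)\subset M(x_i)\subset16M(x)$. So $x_i+c_0M(x_i)$ lies in $x+3M(x)$ and has volume $\gtrsim|M(x)|$, and (b) follows from disjointness.

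By maximality, every $x+c_0M(x)$ meets some $x_i+c_0M(x_i)$. Then $x\in x_i+17c_0M(x_i)\subset x_i+\frac12A_iB$. Fix a smooth $\zeta\ge0$ that is supported in $B$ and equals $1$ on $\frac12B$. Put $\zeta_i(x)=\zeta(A_i^{-1}(x-x_i))$ and $\chi_i=\zeta_i(\sum_j\zeta_j^2)^{-1/2}$. The sum is at least $1$ on $X$. On the support of $\zeta_i$ it has $\lesssim1$ non-zero terms, and each of them has $M(x_i)\subset16M(x_j)$. This gives (c).
\end{proof}

\subsection{Smoothing a Convex Function}
This subsection contains the geometric part of the upper bounds. Let $\cS$ be the set of functions $g:\R^d\to\R$ that vanish outside $B$ and for which $g+|x|^2$ is convex.

Along any line, the derivative of $g+|x|^2$ is monotone and agrees with that of $|x|^2$ outside $B$. Hence $g$ is $4$-Lipschitz and $|g|\le4$. The measure $\Delta g$ is supported in $B$, is at least $-2d\,dx$, and has integral zero. So its total variation is $\lesssim1$.

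We approximate $g$ by a function whose Laplacian is a sum of bumps on ellipsoids, few of which are thin. The ellipsoids are a functional version of Macbeath regions \cite{BL}. The idea of counting such regions by the volumes of dual regions comes from polytope approximation; see \cite{AAFM}.

\begin{lemma}\label{atoms}
Let $g\in\cS$ and $0<h\le1$. There is $p\in C_c^\infty(\R^d)$ such that $\|\nabla(g-p)\|_2\lesssim h$ and
\begin{equation}\label{atomsum}
\Delta p(x)=\sum_{i\in J}\frac{h^2}{a_i^2}\,w_i\big(A_i^{-1}(x-x_i)\big),\qquad
\sum_{i\in J}\frac1{a_i}\lesssim h^{-d-1}.
\end{equation}
Here $J$ is finite, and the $w_i$ are supported in $B$ and uniformly smooth. Each $A_i$ is positive definite, with smallest eigenvalue $a_i$ and largest eigenvalue at most $h$.
\end{lemma}

\begin{proof}
Put $F=g+2|x|^2$ and
\[
M(x)=\{z:F(x+z)+F(x-z)-2F(x)\le h^2\}.
\]
This is a symmetric convex body, and $2|z|^2\le h^2$ on it. If $G$ is $F$ minus a supporting affine function at $x$, then $G\ge0$, and $G\le h^2$ on $x+M(x)$. So for $x'\in x+\frac12M(x)$ and $z\in\frac12M(x)$, the second difference of $F$ at $x'$ with step $z$ is at most $2h^2$. It is convex in $z$ and vanishes at $0$, so $z/2\in M(x')$. Thus \eqref{slow} holds on $X=\R^d$. Apply Lemma~\ref{cover}, and put $M_i=M(x_i)$ and $J=\{i:|x_i|\le3\}$.

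\emph{Step 1: the approximation.} Choose $y_i\in\partial F(x_i)$ and let
\[
\ell_i(x)=g(x_i)+(y_i-4x_i)\cdot(x-x_i),\qquad p=\sum_i\chi_i^2\ell_i .
\]
On $x_i+M_i$ we have $0\le g-\ell_i+2|x-x_i|^2\le h^2$, hence $|g-\ell_i|\le h^2$. Therefore $\|g-p\|_\infty\le h^2$. Since $\ell_i=0$ when $|x_i|>1$, the function $p$ is supported in $2B$, and $\Delta p=\sum_{i\in J}\chi_i^2\Delta p$.

Suppose that the supports of $\chi_i$ and $\chi_j$ share a point $x'$. By \eqref{comp}, the set $x'+\frac18M(x')$ contains $x'+A_iB$ and lies in both $x_i+M_i$ and $x_j+M_j$. So $|\ell_j-\ell_i|\le2h^2$ on $x'+A_iB$, and the affine function $(\ell_j-\ell_i)(x_i+A_i\,\cdot)$ has coefficients $\lesssim h^2$. Now $p-\ell_i=\sum_j\chi_j^2(\ell_j-\ell_i)$ and $\|A_i^{-1}\|=1/a_i$. By the chain rule, $\chi_i^2\Delta p$ has the form required in \eqref{atomsum}.

\emph{Step 2: the dual regions.} For $i\in J$ consider the convex set
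\[
D_i=\{y:F(x_i+z)\ge F(x_i)+y\cdot z-h^2\ \text{ for all }z\in\R^d\}.
\]
Taking $z=y/|y|$ shows that all $D_i$ lie in a fixed ball. Since $F(x_i+z)\ge F(x_i)+y_i\cdot z+|z|^2$, we have $y_i+2hB\subset D_i$. We claim that
\begin{equation}\label{width}
\max_{y,y'\in D_i}(y-y')\cdot z\ge h^2\|z\|_i ,
\end{equation}
where $\|\cdot\|_i$ is the norm with unit ball $M_i$.

Let $\|z\|_i=1$ and $\varphi(t)=F(x_i+tz)-F(x_i)-t\,y_i\cdot z$. Then $\varphi$ is convex and non-negative, $\varphi(0)=0$, and $\varphi(1)+\varphi(-1)=h^2$. Hence $\varphi(t)\ge\varphi(1)t-h^2$ and $\varphi(t)\ge-\varphi(-1)t-h^2$ for all $t$. By the Hahn--Banach theorem, an affine minorant of $F$ on a line extends to one on $\R^d$. The gradients of the two resulting minorants belong to $D_i$ and give \eqref{width}.

Some $z$ with $\|z\|_i=1$ has $|z|\lesssim a_i$, so $D_i$ has diameter $\gtrsim h^2/a_i$. As it also contains a ball of radius $2h$,
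\begin{equation}\label{vol}
|D_i|\gtrsim h^{d+1}/a_i .
\end{equation}

\emph{Step 3: bounded overlap.} By John's theorem there are a point $\bar y_i$ and a centered ellipsoid $E_i$ with $\bar y_i+E_i\subset D_i\subset\bar y_i+dE_i$. Let $D_i'=\bar y_i+\frac12E_i$. Fix $y\in\R^d$, and let $G(x)$ now denote $F(x)-y\cdot x$ minus its minimum.

Suppose that $y\in D_i'$. Then $y+\frac12E_i\subset D_i$, so \eqref{width} gives
\[
G(x_i+z)\ge G(x_i)-h^2+\frac{h^2}{4d}\|z\|_i\qquad\text{for all }z.
\]
In particular $G(x_i)\le h^2$, and therefore $G\le3h^2$ on $x_i+M_i$. It follows that
\[
x_i+M_i\subset\{G\le3h^2\}\subset x_i+16d\,M_i .
\]
The middle set does not depend on $i$, and the sets $x_i+c_0M_i$ are disjoint. Comparing volumes, we see that $y$ lies in $\lesssim1$ of the sets $D_i'$. Hence $\sum_{i\in J}|D_i|\lesssim\sum_{i\in J}|D_i'|\lesssim1$. With \eqref{vol}, this proves the inequality in \eqref{atomsum}. It also shows that $J$ is finite.

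Finally, $\det A_i\le a_ih^{d-1}$, so \eqref{atomsum} gives $\|\Delta p\|_1\lesssim1$. Integration by parts, justified by mollification, yields
\[
\|\nabla(g-p)\|_2^2\le\|g-p\|_\infty\,|\Delta(g-p)|(\R^d)\lesssim h^2 .\qedhere
\]
\end{proof}

\subsection{Wave Packets}
We next estimate the coefficients of $g\in\cS$ at one frequency. The frame is the usual curvelet construction \cite{CD,GK}, with the aspect ratio left free at each scale.

Let $\lambda$ run over $1,2,4,\dots$. Fix smooth radial functions $W_\lambda\ge0$ with $\sum W_\lambda^2=1$, where $W_1$ is supported in $2B$ and, for $\lambda\ge2$, $W_\lambda(\xi)=W(\xi/\lambda)$ is supported in $\lambda/2\le|\xi|\le2\lambda$. Choose any real numbers
\[
1\le m=m_\lambda\le\sqrt\lambda .
\]
For $\lambda\ge2$, let $\omega$ run over a maximal $1/m$-separated subset of the unit sphere. Take smooth $V_\omega\ge0$ on the sphere, supported within distance $2/m$ of $\omega$, with $\sum V_\omega^2=1$ and with $k$th derivatives $\lesssim m^k$. Put $W_{\lambda,\omega}(\xi)=W_\lambda(\xi)V_\omega(\xi/|\xi|)$. Let $L=L_{\lambda,\omega}$ multiply $\omega$ by $\lambda$ and $\omega^\perp$ by $\lambda/m$, so that $\det L=\lambda^dm^{1-d}$. For $\lambda=1$ use the single window $W_1$, with $L$ the identity.

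The functions $W_{\lambda,\omega}\circ L$ are supported in $5B$ and uniformly smooth. Call any symbol with these two properties \emph{adapted}. Its convolution kernel is $\lesssim\det L\,(1+|Lx|)^{-K}$ for every $K$, so its operator norm on $L^1$ is $\lesssim1$.

Let $P_\lambda$ and $P_{\lambda,\omega}$ be the Fourier multipliers with symbols $W_\lambda$ and $W_{\lambda,\omega}$. Define
\[
c_{\lambda,\omega,k}(g)=\det(2L)^{-1/2}\,(P_{\lambda,\omega}g)(L^{-1}k/2),\qquad k\in\Z^d,
\]
and let $c_\lambda(g)$ be the sequence of these numbers for fixed $\lambda$. The function $(P_{\lambda,\omega}g)\circ L^{-1}$ has spectrum in $5B\subset(-2\pi,2\pi)^d$. The sampling theorem and the Plancherel--P\'olya inequality therefore give
\begin{equation}\label{samp}
\|c_\lambda(g)\|_2=\|P_\lambda g\|_2,\qquad
\|c_\lambda(g)\|_1\lesssim\lambda^{d/2}m^{(1-d)/2}\sum_\omega\|P_{\lambda,\omega}g\|_1 .
\end{equation}
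Listing the real and imaginary parts of all the coefficients defines a linear isometry from real $L^2(\R^d)$ into real $\ell^2$. We call it a \emph{packet transform}. The separation into two parts at most doubles the number of terms, and we ignore it in the counts below.

\begin{lemma}\label{one}
Let $g\in\cS$ and $\lambda\ge2$. Then $\|c_\lambda(g)\|_2\lesssim\lambda^{-3/2}$. If $0<\eta\le1/\lambda$, then $c_\lambda(g)$ is at $\ell^2$ distance $\lesssim\eta$ from a sequence whose number of non-zero entries is
\begin{equation}\label{count}
\lesssim\lambda^{d-4}m^{1-d}\eta^{-2}+\lambda^{-3d}m^{d-1}\eta^{-2d}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\nabla g$ and $\Delta g$ give $\|P_\lambda g\|_\infty\lesssim\lambda^{-1}$ and $\|P_\lambda g\|_1\lesssim\lambda^{-2}$. This proves the first claim.

Take $p$ from Lemma~\ref{atoms} with $h=\lambda\eta$. Then $\|c_\lambda(g-p)\|_2\lesssim h/\lambda=\eta$. Write $P_{\lambda,\omega}p=\lambda^{-2}Q_\omega\Delta p$, where $Q_\omega$ has the adapted symbol $-\lambda^2|\xi|^{-2}W_{\lambda,\omega}$.

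Consider one bump $b(x)=w_i(A_i^{-1}(x-x_i))$. Let $a_i=\alpha_1\le\dots\le\alpha_d\le h$ be the eigenvalues of $A_i$, with orthonormal eigenvectors $e_j$. We always have $\|Q_\omega b\|_1\lesssim\det A_i$.

Suppose that $|\omega\cdot e_j|\ge4/m$. Then $|\xi\cdot e_j|\ge\lambda|\omega\cdot e_j|/4$ on the support of $W_{\lambda,\omega}$, and $|Le_j|\le2\lambda|\omega\cdot e_j|$. So the symbol of $Q_\omega$ remains adapted after multiplication by $(\lambda\,\omega\cdot e_j)^d(\xi\cdot e_j)^{-d}$. Hence
\[
\|Q_\omega b\|_1\lesssim(\lambda|\omega\cdot e_j|)^{-d}\|\partial_{e_j}^db\|_1\lesssim(\lambda\alpha_j|\omega\cdot e_j|)^{-d}\det A_i .
\]
With $\delta_j=4/m+1/(\lambda\alpha_j)$, the two bounds combine to give
\[
\|Q_\omega b\|_1\lesssim t(\omega)^{-d}\det A_i,\qquad t(\omega)=\max\Big\{1,\max_{j\ge2}\frac{|\omega\cdot e_j|}{\delta_j}\Big\}.
\]

The sectors of $B$ over the open caps of radius $1/(2m)$ about the points $\omega$ are disjoint, and each has volume $\gtrsim m^{1-d}$. Those with $t(\omega)\le t$ lie in the box $|x\cdot e_1|\le1$, $|x\cdot e_j|\le2t\delta_j$ for $j\ge2$. So there are $\lesssim t^{d-1}\prod_{j\ge2}(m\delta_j)$ of them. Summing over dyadic $t$, we obtain
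\[
\sum_\omega\|Q_\omega b\|_1\lesssim\alpha_1\prod_{j\ge2}(m\delta_j\alpha_j)\lesssim a_i\,(h+m/\lambda)^{d-1}.
\]
Now \eqref{atomsum} and \eqref{samp} give
\[
\|c_\lambda(p)\|_1\lesssim H:=\lambda^{d/2-2}m^{(1-d)/2}\Big(1+\frac m{\lambda^2\eta}\Big)^{d-1}.
\]
Discard the entries of $c_\lambda(p)$ of modulus at most $\eta^2/H$. This causes an error $\lesssim\eta$ and leaves $\lesssim H^2/\eta^2$ entries, which is \eqref{count}.
\end{proof}

\subsection{Summing over Frequencies}\label{s:sum}
We now choose the aspect ratios.

\begin{lemma}\label{model}
(a) If $d\ge5$, there is a packet transform $T$ such that $\sigma_n(Tg)\lesssim(1+n)^{-\gamma}$ for all $g\in\cS$ and all $n\ge0$.

(b) If $d\ge2$, then for each $n\ge0$ there is a packet transform $T$ such that $\sigma_n(Tg)\lesssim(1+n)^{-2/d}$ for all $g\in\cS$.
\end{lemma}

\begin{proof}
Let $n\ge1$. Put $\eps=n^{-\gamma}$ in (a) and $\eps=n^{-2/d}$ in (b). Since $\|g\|_2\lesssim1$, it is enough to reach an error $\lesssim\eps$ with $\lesssim n$ terms. Let $\lambda_0=n^{1/d}$ and $\lambda_1=\eps^{-2/3}\ge\lambda_0$.

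We discard all frequencies $\lambda>\lambda_1$. By Lemma~\ref{one}, this causes an error $\lesssim\eps$.

For $\lambda\le\lambda_0$, keep the coefficients whose sample points $x=L^{-1}k/2$ satisfy $|x|\le R:=2(\lambda_0/\lambda)^{1/2}$. For $t\ge1$ there are $\lesssim(\lambda t)^d$ sample points in $tB$, counting all $\omega$. So we keep $\lesssim\sum_{\lambda\le\lambda_0}(\lambda\lambda_0)^{d/2}\lesssim n$ terms. Since $\lambda/m\ge\sqrt\lambda$, a coefficient at a point $|x|\ge2$ is $\lesssim\lambda^{d/2}(\sqrt\lambda|x|)^{-K}$. With $K=2d+5$, the squares of the discarded coefficients at frequency $\lambda$ add up to
\[
\lesssim\lambda^{2d}R^d(\lambda R^2)^{-K}\lesssim\lambda_0^{-5}.
\]
These frequencies together therefore cause an error $\lesssim\lambda_0^{-2}\le\eps$.

For $\lambda_0<\lambda\le\lambda_1$, apply Lemma~\ref{one} with
\[
\eta_\lambda=\eps\max\{\lambda_0/\lambda,\ \lambda/\lambda_1\}^{\delta}\le\eps\le1/\lambda,
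\]
where $0<\delta\le1/2$ depends only on $d$. The errors add up to $\lesssim\eps$. It remains to sum \eqref{count} over this range.

In (a) take $m_\lambda=\lambda^{\beta/(d-1)}$, which does not depend on $n$, and take $2\delta<d-4-\beta$. The sum is at most
\begin{align*}
&\sum_{\lambda\le\lambda_1}\lambda^{d-4-\beta}\eps^{-2}(\lambda_1/\lambda)^{2\delta}
+\sum_{\lambda>\lambda_0}\lambda^{\beta-3d}\eps^{-2d}(\lambda/\lambda_0)^{2d\delta}\\
&\qquad\lesssim\lambda_1^{d-1-\beta}+n^{\beta/d-3+2d\gamma}=2n,
\end{align*}
where the equality is \eqref{beta}.

In (b) take $m_\lambda=(\lambda/\lambda_0)^2=\lambda^2\eps\le\sqrt\lambda$ for $\lambda_0<\lambda\le\lambda_1$, and $m_\lambda=1$ otherwise. Each term of \eqref{count} is then at most $n(\lambda/\lambda_0)^{-d-2+2d\delta}$, so the sum is again $\lesssim n$.
\end{proof}

\subsection{Passing to a Convex Body}
To transfer these bounds to $\Omega$, we use the Macbeath regions
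\[
M_\Omega(x)=\{z:x+z\in\Omega,\ x-z\in\Omega\},\qquad x\in\Omega^\circ .
\]
They satisfy \eqref{slow}, because $\frac12M_\Omega(x)\subset M_\Omega(x')$ for $x'\in x+\frac12M_\Omega(x)$. Take $x_i$, $A_i$ and $\chi_i$ from Lemma~\ref{cover}. For $f\in L^2(\Omega)$ put
\[
g_i=(\det A_i)^{1/2}\,(\chi_if)(x_i+A_i\,\cdot).
\]
For any packet transforms $T^{(i)}$, the map $Tf=(T^{(i)}g_i)_i$ is a linear isometry from $L^2(\Omega)$ into $\ell^2$. We call it a \emph{packet transform on $\Omega$}.

\begin{lemma}\label{glue}
Let $2<r\le\infty$ and $0<\kappa<1$. Assume that
\begin{equation}\label{wet}
|\{x\in\Omega^\circ:|M_\Omega(x)|\le t\}|\lesssim t^\kappa\qquad\text{for all }t>0,
\end{equation}
and put $\nu=\frac\kappa{1-\kappa}(\frac12-\frac1r)$. The following hold, with constants that may also depend on $\kappa$.

(a) If $d\ge5$ and $\nu\ne\gamma$, some packet transform $T$ on $\Omega$ satisfies $\sigma_n(Tf)\lesssim n^{-\min\{\nu,\gamma\}}$ for all $f\in\cC_r(\Omega)$ and all $n\ge1$.

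(b) If $\nu>2/d$, then for each $n\ge1$ some packet transform $T$ on $\Omega$ satisfies $\sigma_n(Tf)\lesssim n^{-2/d}$ for all $f\in\cC_r(\Omega)$.
\end{lemma}

\begin{proof}
Let $f\in\cC_r(\Omega)$. Put $E_i=x_i+4A_iB\subset x_i+\frac18M_\Omega(x_i)$ and $\rho_i=\|f\|_{L^2(E_i)}$. For a convex function on $4B$, the supremum and the Lipschitz constant on $\frac32B$ are bounded by a multiple of its $L^1(4B)$ norm \cite[\S6.3]{EG}. In the product rule for the Hessian of $\chi_if$, the only term with two derivatives on $f$ is $\chi_iD^2f\ge0$. Hence $g_i\in C\rho_i\cS$, with $C=C(d)$.

Say that $i$ has generation $k\ge0$ if $2^{-k-1}<|M_\Omega(x_i)|/|\Omega|\le2^{-k}$. By \eqref{comp} and \eqref{wet}, the sets $E_i$ of generation $k$ lie in a set of volume $\lesssim2^{-k\kappa}$, and they have bounded overlap. So there are $\lesssim J_k:=2^{k(1-\kappa)}$ of them. By H\"older's inequality, they satisfy
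\[
\sum\rho_i^2\lesssim2^{-k\kappa(1-2/r)}=J_k^{-2\nu}.
\]

Let $\alpha=\gamma$ in (a) and $\alpha=2/d$ in (b). Give generation $k$ a budget of $N_k$ terms, and share it equally among its members, rounding down. Use Lemma~\ref{model}(a) for every $i$ in case (a). In case (b), use Lemma~\ref{model}(b) with the share of $i$. The error from generation $k$ is then
\[
\lesssim J_k^{-\nu}\min\{1,(J_k/N_k)^\alpha\}.
\]
If $\nu>\alpha$, take $N_k=cnJ_k^{-\delta}$, where $\delta>0$ and $(1+\delta)\alpha<\nu$. If $\nu<\alpha$, take $N_k=cn(J_k/n)^\delta$ for $J_k\le n$ and $N_k=0$ otherwise, where $\delta>0$ and $(1-\delta)\alpha>\nu$. For small $c$ we have $\sum N_k\le n$ in both cases. Summing geometric series gives a total error $\lesssim n^{-\min\{\nu,\alpha\}}$.
\end{proof}

\subsection{From Frames to Bases}
A packet transform need not map onto $\ell^2$, so it gives only a tight frame. We fill the missing directions one at a time, using functions that are nearly orthogonal to all of $\cC_r(\Omega)$. This is a quantitative form of the classical fact that an isometry of Hilbert space is a strong limit of unitary operators.

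\begin{lemma}\label{basis}
Let $T$ be a packet transform on $\Omega$, let $2<r\le\infty$, and let $\eta>0$. There is an orthonormal basis $(\phi_i)$ of $L^2(\Omega)$ such that
\[
\sum_i|\ip f{\phi_i}-(Tf)_i|\le\eta\qquad\text{for all }f\in\cC_r(\Omega).
\]
\end{lemma}

\begin{proof}
Let $\cD=C_c^\infty(\Omega^\circ)$, and let $(e_i)$ be the standard basis of $\ell^2$. Each $T^*e_i$ is a smooth function times one of the cutoffs, so it belongs to $\cD$. By \eqref{samp} and $m\le\sqrt\lambda$, every $g\in C_c^\infty(\R^d)$ satisfies
\begin{equation}\label{smooth}
\sum_\lambda\|c_\lambda(g)\|_1\lesssim\|g\|_1+\sum_{\lambda\ge2}\lambda^{3d/4}\min\{\|g\|_1,\lambda^{-2d}\|\Delta^dg\|_1\}.
\end{equation}
The partition of unity is locally finite, so $T\cD\subset\ell^1$.

We claim that, given finitely many vectors in $L^2(\Omega)$, there is a unit vector $w\in\cD$ orthogonal to them for which
\begin{equation}\label{spare}
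(1+\|Tw\|_1)\sup_{f\in\cC_r(\Omega)}|\ip fw|
\end{equation}
is as small as we wish. Fix $x_0\in\Omega^\circ$ and a finite-dimensional space $Y\subset C_c^\infty(\R^d)$ whose dimension exceeds the number of given vectors. For each large $t$ there is a unit vector $\zeta\in Y$ such that $w=t^{d/2}\zeta(t(\cdot-x_0))$ is orthogonal to them. The class $\cC_r(\Omega)$ is uniformly bounded near $x_0$, so the supremum in \eqref{spare} is $O(t^{-d/2})$. Only a fixed finite set of cutoffs meets the support of $w$, and \eqref{smooth} gives $\|Tw\|_1=O(t^{d/4})$. The claim follows.

Fix a dense sequence $f_1,f_2,\dots$ in $L^2(\Omega)$, and put $T_0=T$. We construct isometries $T_j$ such that the range of $T_j$ contains $e_1,\dots,e_j$, and $T_j-T$ is a finite sum of maps $f\mapsto\ip fw\,c$ with $w\in\cD$ and $c\in\ell^1$. The latter property implies that $T_j^*e_i\in\cD$ and $T_j\cD\subset\ell^1$.

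If $e_j$ lies in the range of $T_{j-1}$, let $T_j=T_{j-1}$. Otherwise let $z$ be the unit vector in the direction of $e_j-T_{j-1}T_{j-1}^*e_j$. It belongs to $\ell^1$ and is orthogonal to the range of $T_{j-1}$. Choose a unit vector $w\in\cD$ orthogonal to $f_i$ and $T_{j-1}^*e_i$ for all $i\le j$, and put
\[
T_jf=T_{j-1}f+\ip fw\,(z-T_{j-1}w).
\]
Then $T_j=T_{j-1}$ on $w^\perp$ and $T_jw=z$, so $T_j$ is an isometry. The preimages of $e_1,\dots,e_{j-1}$ are unchanged. The range contains $T_{j-1}T_{j-1}^*e_j$ and $z$, hence also $e_j$. Moreover, $\|z-T_{j-1}w\|_1\le C_j+\|Tw\|_1$ with $C_j$ independent of $w$. By the claim, we can choose $w$ so that
\[
\|T_jf-T_{j-1}f\|_1\le2^{-j}\eta\qquad\text{for all }f\in\cC_r(\Omega).
\]

For each $i$, the sequence $T_jf_i$ is eventually constant. So $T_j$ converges strongly to an isometry $U$. The vectors $\phi_i=T_i^*e_i$ satisfy $U\phi_i=e_i$. Thus $U$ is onto, $(\phi_i)$ is an orthonormal basis, and $(Uf)_i=\ip f{\phi_i}$. Summing the last display over $j$ completes the proof.
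\end{proof}

\subsection{Upper Bounds: Theorems \ref{thm1} (ii), \ref{thm2} and \ref{thm3}}
It remains to check \eqref{wet}.

Let $\Omega$ be a polytope, and triangulate it. Let $x$ be interior to one of the simplices, with barycentric coordinates $t_0,\dots,t_d$, of which $t_0$ is the largest. If each $t_j$ with $j\ge1$ is changed by at most $t_j/d$, the point stays in the simplex. Hence $|M_\Omega(x)|\gtrsim t_1\cdots t_d\ge t_0t_1\cdots t_d$. So $|M_\Omega|^{-\kappa}$ is integrable for every $\kappa<1$, and Markov's inequality gives \eqref{wet}. Choose $\kappa$ so close to $1$ that $\nu>2/d$.

Since $\sigma_n(c)\le n^{-1/2}\|c\|_1$, Lemma~\ref{glue}(a) and Lemma~\ref{basis} with $\eta=1$ give an orthonormal basis $\Phi$ with
\[
\sigma_{2n}(f,\Phi)\le\sigma_n(Tf)+n^{-1/2}\lesssim n^{-\gamma},\qquad f\in\cC_r(\Omega).
\]
This proves Theorem~\ref{thm1}(ii). Lemma~\ref{glue}(b) and Lemma~\ref{basis} with $\eta=n^{-2/d}$ prove Theorem~\ref{thm2}.

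For the unit ball, $M_\Omega(x)$ is made of two caps of height $1-|x|$, so $|M_\Omega(x)|\gtrsim(1-|x|)^{(d+1)/2}$. Thus \eqref{wet} holds with $\kappa=2/(d+1)$, and
\[
\nu=\frac{1-2/r}{d-1}<\frac3{2d}<\gamma .
\]
Theorem~\ref{thm3} follows from Lemma~\ref{glue}(a) and Lemma~\ref{basis} as before. \qed

\subsection{Random Creases}\label{s:rand}
We turn to the lower bound. Let $\Phi=(\phi_i)$ be a frame of $L^2(\Omega)$, and extend each $\phi_i$ by zero to $\R^d$. In this subsection and the next we assume, for a contradiction, that
\begin{equation}\label{hyp}
\sigma_n(\cL(\Omega),\Phi)=o(n^{-\gamma}).
\end{equation}
We first test \eqref{hyp} on random sums of translates of $q_s=(s^2-|x|^2)_+$. The last step of the proof is a simple case of the comparison between independent and disjointly supported random variables \cite{JS}. Let $\psi(t)=\min\{t^2,|t|\}$.

\begin{lemma}\label{random}
Assume \eqref{hyp}. For $0<s\le1$ and real $n\ge1$, put
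\[
\theta=n^{-\gamma-1/2},\qquad\mu_i=s^{-d}\int_{\R^d}\psi\big(\theta^{-1}(q_s*\phi_i)(y)\big)\,dy .
\]
There is a set $I$ of indices such that
\[
\#I=o(n),\qquad\sum_{i\notin I}\mu_i=o(n),\qquad\mu_i\le2\ \text{ for }i\notin I .
\]
The first two estimates hold as $n\to\infty$, uniformly in $s$.
\end{lemma}

\begin{proof}
Let $c_j^*$ be the decreasing rearrangement of $|\ip f{\phi_i}|$. Since $j(c_{2j}^*)^2\le\sigma_j(f,\Phi)^2$, we have $c_j^*=o(j^{-\gamma-1/2})$ uniformly on $\cL(\Omega)$. Because $0<\gamma<1/2$, it follows that
\begin{equation}\label{psi}
\sum_i\psi(\ip f{\phi_i}/\theta)\le\theta^{-1}\sum_{j\le n}c_j^*+\theta^{-2}\sum_{j>n}(c_j^*)^2=o(n).
\end{equation}
We have $\psi(t+t')\le4\psi(t)+4\psi(t')$. So the left side of \eqref{psi} is also $o(n)$ uniformly on any fixed multiple of $\cL(\Omega)-\cL(\Omega)$.

Tile $\R^d$ by cubes of side $s$. Choose a uniform point $y_k$ in the $k$th cube and a random sign $\epsilon_k$, all independently. Let
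\[
f=\sum_k\epsilon_kq_s(\cdot-y_k)\quad\text{on }\Omega .
\]
Only finitely many terms can be non-zero on $\Omega$. Every point has a neighborhood that meets at most $C=C(d)$ of the supports, and $q_s(\cdot-y_k)+|x|^2$ is convex. Hence any subsum of the translates, plus $C|x|^2$, is convex, with supremum and Lipschitz constant $\lesssim1$ on $\Omega$. Separating the two signs, we see that $f$ lies in a fixed multiple of $\cL(\Omega)-\cL(\Omega)$.

Put $Y_{ik}=(q_s*\phi_i)(y_k)/\theta$ and $S_i=(\sum_kY_{ik}^2)^{1/2}$. Then $\ip f{\phi_i}/\theta=\sum_k\epsilon_kY_{ik}$. Given the points $y_k$, this sum has modulus at least $S_i/2$ with probability at least $3/16$, by the Paley--Zygmund inequality. Therefore
\[
\sum_i\E\psi(S_i)=o(n).
\]
Let $I=\{i:\E\psi(S_i)>1/2\}$. Then $\#I=o(n)$.

Let $i\notin I$, so that $S_i\le1$ with probability at least $1/2$. For each $k$, the event $\sum_{l\ne k}Y_{il}^2\le1$ has probability at least $1/2$ and is independent of $Y_{ik}$. On this event $\max\{1,S_i\}\le2\max\{1,|Y_{ik}|\}$. Hence
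\[
\E\psi(S_i)=\sum_k\E\frac{Y_{ik}^2}{\max\{1,S_i\}}\ge\frac14\sum_k\E\psi(Y_{ik})=\frac{\mu_i}4 ,
\]
which gives the other two assertions.
\end{proof}

\subsection{General Lower Bound: Theorem \ref{thm1} (i)}\label{s:low}
We show that the conclusion of Lemma~\ref{random} cannot hold for both large and small spheres. The argument is an uncertainty principle in the spirit of Donoho and Stark \cite{DS}, with a spherical wave kernel in place of the Fourier transform. As in Li and Yau \cite{LY}, we sum over the frame by testing it on exponentials. The frame inequalities for $\cos(x\cdot\xi)$ and $\sin(x\cdot\xi)$ give
\begin{equation}\label{trace}
1\lesssim\sum_i|\hat\phi_i(\xi)|^2\lesssim1\qquad\text{for every }\xi\in\R^d .
\end{equation}
The upper frame inequality also gives $\|\phi_i\|_2\lesssim1$.

\emph{Step 1: the kernel.} Let $\lambda\to\infty$ and put $\rho=\lambda^{\beta/d-1}$. By \eqref{beta}, $\rho\to0$ and $\lambda\rho\to\infty$. Define
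\[
u=\lambda^{(d+3)/2}q_1,\qquad v=\lambda^{(d+3)/2}\rho^{-(d+1)/2}q_\rho .
\]
The function $\hat q_1(\xi)$ is a positive multiple of $|\xi|^{-d/2-1}J_{d/2+1}(|\xi|)$, where $J_{d/2+1}$ is the Bessel function \cite[Ch.~IV]{SW}. Also $\hat q_s(\xi)=s^{d+2}\hat q_1(s\xi)$. The Bessel asymptotics give constants $c_d>0$ and $\vartheta$ such that, uniformly for $\lambda/2\le|\xi|\le2\lambda$,
\begin{align*}
\hat u(\xi)&=c_d(\lambda/|\xi|)^{(d+3)/2}\cos(|\xi|-\vartheta)+o(1),\\
\hat v(\xi)&=c_d(\lambda/|\xi|)^{(d+3)/2}\cos(\rho|\xi|-\vartheta)+o(1).
\end{align*}
Fix a smooth radial $W\ge0$, not identically zero, supported in $1/2\le|\xi|\le2$. Define a real radial Schwartz function $Z$ by $\hat Z(\xi)=W(\xi/\lambda)\hat u(\xi)\hat v(\xi)$. We claim that for large $\lambda$,
\begin{equation}\label{Z}
\|\hat Z\|_\infty\lesssim1,\qquad\int\hat Z\,\hat u\,\hat v\gtrsim\lambda^d,\qquad\|Z\|_\infty\lesssim\lambda^{(d+1)/2}.
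\end{equation}

The first bound is immediate. For the second, put $|\xi|=\lambda t$. The product $\cos^2(\lambda t-\vartheta)\cos^2(\lambda\rho t-\vartheta)$ equals $1/4$ plus a combination of cosines with frequencies $2\lambda$, $2\lambda\rho$ and $2\lambda(1\pm\rho)$. All these frequencies tend to infinity, so the bound follows from the Riemann--Lebesgue lemma.

For the third bound, recall that the Fourier transform of surface measure on the unit sphere is $O(|y|^{-(d-1)/2})$ at $y$. For $|x|\ge1/2$, integration in polar coordinates therefore gives $|Z(x)|\lesssim\lambda^{d-(d-1)/2}$. Now let $|x|<1/2$ and $\rho\le1/4$. On $\frac34B$, the function $u*v$ agrees with a quadratic polynomial. Both $\|u*v\|_\infty$ and the coefficients of this polynomial are $O(\lambda^{d+3})$. The kernel of the multiplier $W(\xi/\lambda)$ annihilates polynomials and is $O(\lambda^d(1+\lambda|y|)^{-K})$ for every $K$. Subtracting the polynomial, we get $|Z(x)|\lesssim1$. This proves \eqref{Z}.

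\emph{Step 2: a sum that is large.} Put $F_i=u*\phi_i$ and $G_i=v*\phi_i$. By Plancherel's theorem,
\[
\ip{Z*F_i}{G_i}=(2\pi)^{-d}\int W(\xi/\lambda)\,\hat u^2\,\hat v^2\,|\hat\phi_i|^2\,d\xi .
\]
Each of these numbers is non-negative and $\lesssim1$. By \eqref{trace} and \eqref{Z}, their sum is $\gtrsim\lambda^d$. Hence
\begin{equation}\label{large}
\sum_{i\notin I}\ip{Z*F_i}{G_i}\gtrsim\lambda^d\qquad\text{whenever }\#I=o(\lambda^d).
\end{equation}
The upper bound in \eqref{trace} gives in the same way
\begin{equation}\label{energy}
\sum_i\|Z*F_i\|_2^2+\sum_i\|Z*G_i\|_2^2\lesssim\lambda^d .
\end{equation}

\emph{Step 3: the same sum is small.} Apply Lemma~\ref{random} twice, with
\[
(s,n)=(1,\lambda^{d-1-\beta})\qquad\text{and}\qquad(s,n)=(\rho,\lambda^d).
\]
Let $I$ be the union of the two exceptional sets, so that $\#I=o(\lambda^d)$. The two expressions for $\beta$ in \eqref{beta} say precisely that both pairs satisfy $n^{2\gamma}=\lambda^3/s$. Thus $\theta^2=s/(\lambda^3n)$ in both cases, and the function
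\[
(\lambda/s)^{d/2}n^{-1/2}\cdot\theta^{-1}(q_s*\phi_i)
\]
equals $F_i$ for the first pair and $G_i$ for the second.

Split this function into its restrictions to the sets where $|q_s*\phi_i|\le\theta$ and where $|q_s*\phi_i|>\theta$. By the definition of $\mu_i$, the first part has squared $L^2$ norm at most $\lambda^d\mu_i/n$. The second has $L^1$ norm at most $(\lambda s)^{d/2}n^{-1/2}\mu_i$. We obtain decompositions $F_i=F_i'+F_i''$ and $G_i=G_i'+G_i''$ with
\begin{gather}
\sum_{i\notin I}\big(\|F_i'\|_2^2+\|G_i'\|_2^2\big)=o(\lambda^d),\label{small2}\\
\sum_{i\notin I}\|F_i''\|_1=o\big(\lambda^{(2d-1-\beta)/2}\big),\qquad
\sup_{i\notin I}\|G_i''\|_1\le2\lambda^{(\beta-d)/2}.\label{small1}
\end{gather}
Since convolution with $Z$ is self-adjoint,
\[
\ip{Z*F_i}{G_i}=\ip{Z*F_i''}{G_i''}+\ip{F_i'}{Z*G_i}+\ip{Z*F_i}{G_i'}-\ip{Z*F_i'}{G_i'}.
\]
Sum over $i\notin I$. The last three terms contribute $o(\lambda^d)$, by the Cauchy--Schwarz inequality, \eqref{energy}, \eqref{small2} and $\|\hat Z\|_\infty\lesssim1$. By \eqref{Z} and \eqref{small1}, the first term contributes at most
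\[
\|Z\|_\infty\sum_{i\notin I}\|F_i''\|_1\|G_i''\|_1
=o\big(\lambda^{(d+1)/2+(2d-1-\beta)/2+(\beta-d)/2}\big)=o(\lambda^d).
\]
This contradicts \eqref{large}. So \eqref{hyp} is false, and Theorem~\ref{thm1}(i) is proved. \qed

\subsection{Single Functions and Oracle Risk: Remark \ref{rem}}
The class $\cL(\Omega)$ is convex and compact in $L^2(\Omega)$. Its subsets
\[
K_j=\{f\in\cL(\Omega):\sigma_n(f,\Phi)\le jn^{-\gamma-1/j}\ \text{for all }n\ge1\}
\]
are closed. If they covered $\cL(\Omega)$, Baire's theorem would give $j$, $f_0\in K_j$ and $0<t<1$ with $(1-t)f_0+t\cL(\Omega)\subset K_j$. Then $\sigma_{2n}(\cL(\Omega),\Phi)\le2jt^{-1}n^{-\gamma-1/j}$, contrary to Theorem~\ref{thm1}(i). Any $f\in\cL(\Omega)$ outside all the $K_j$ proves the first assertion.

Suppose that \eqref{oracle} fails, and take $\eta=n^{-\gamma-1/2}$. Then
\[
\sum_i\min\{\ip f{\phi_i}^2,\eta^2\}=o(n^{-2\gamma})=o(n\eta^2)
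\]
uniformly on $\cL(\Omega)$. So only $o(n)$ coefficients exceed $\eta$ in modulus, and the squares of the others add up to $o(n^{-2\gamma})$. This again contradicts Theorem~\ref{thm1}(i). \qed

\end{document}
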